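# Derangement Estimators of Total Effects: A Short Proof of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The derange-and-reweight estimator of Borgonovo, Plischke and Prieur computes total effects under feature dependence and constraints at a cost linear in the sample size. Its central limit theorem was proved by opening the cycles of the derangement, rearranging the sample into blocks and applying a limit theorem for weakly dependent arrays. We give a direct proof that adds the summands one at a time, in their given order. One algebraic identity and one application of the Cauchy–Schwarz inequality account for the dependence. The other tools are those of the textbook proof for independent variables: the second-order expansion of a characteristic function and Lévy's continuity theorem. The argument needs only a second moment and is uniform over all derangements. It also replaces the original restriction on the number of cycles by a necessary and sufficient condition.

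**Keywords** Total Effects; Constrained Features; Derangements; Central Limit Theorem

## 1 Introduction

Total effects [Homma and Saltelli, 1996] measure the output variance that remains when all features but one are known. For independent features, they can be estimated by resampling one coordinate and averaging squared output differences [Jansen, 1999]. For dependent or constrained features, the recombined points have the wrong distribution. Borgonovo et al. [2024] correct for this with a density quotient, and keep the cost low by pairing each observation with a single partner, chosen by a derangement. Their main result (Theorem 10 of that work) is a central limit theorem for the resulting estimator.

The difficulty is that each observation enters two summands. Borgonovo et al. [2024] open each cycle of the derangement with an auxiliary observation and regroup the summands by their position in the cycles. They then verify the hypotheses of a theorem of Neumann [2013]. The blocks grow with the number of cycles, so this number must be restricted and a moment of order $2+\delta$ is assumed.

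Other routes are available. The estimator is an incomplete $U$-statistic [Blom, 1976], a class for which normal limits go back to Brown and Kildea [1978]; see Miglioli and Awan [2025] for recent work. It is also covered by limit theorems for $m$-dependent arrays [Orey, 1958, Janson, 2021] and for dependency graphs [Chen and Shao, 2004, Janisch, 2026]. Each of these routes leaves the treatment of the dependence to the quoted theorem.

Our aim is a short proof that quotes no central limit theorem, not even the one for independent variables. It builds on ideas of Stein [1972], Tikhomirov [1980], Heinrich [1982] and Rio [1995], whose roles we detail in Section 4.

Section 2 defines the estimator and Section 3 states the results. Section 4 compares the argument with earlier ones, and Section 5 works out an example. Appendices A.1 and A.2 contain the complete proof of the main theorem.

## 2 Total Effects and the Derange-and-Reweight Estimator

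Let $X$ be a random vector in $\mathbb R^d$ with density $f$ and arbitrary support. Let $Y=g(X)$ have finite variance, and set $g=0$ where the model is undefined. Fix a feature $j$, and write $f_j$ and $f_{-j}$ for the densities of $X_j$ and of the remaining features $X_{-j}$. The total effect of $X_j$ is
$$\tau_j=\mathbb E\big[\mathbb V[Y\mid X_{-j}]\big].$$

We denote by $x'_j:x_{-j}$ the point $x$ with its $j$th coordinate taken from $x'$. The density quotient and the reweighted Jansen kernel are
$$\iota_j(x',x)=\frac{f(x'_j:x_{-j})}{f_j(x'_j)f_{-j}(x_{-j})},\qquad h_j(x,x')=\frac12\,\iota_j(x',x)\big(g(x)-g(x'_j:x_{-j})\big)^2,$$
with $\iota_j=0$ where the denominator vanishes.

Let $X^1,X^2,\dots$ be independent copies of $X$. For $n\ge2$, let $\pi_n$ be a derangement of $[n]=\{1,\dots,n\}$, that is, a permutation without fixed points. The derange-and-reweight estimator is
$$\hat\tau^D_{j,n}=\frac1n\sum_{k=1}^n h_j\big(X^k,X^{\pi_n(k)}\big).\tag{1}$$
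The cyclic shift $\pi_n(k)=k+1 \pmod n$ gives the shift-and-reweight estimator.

**Proposition 1** (Borgonovo et al., 2024). *We have $\mathbb E[h_j(X^1,X^2)]=\tau_j$. Consequently, $\hat\tau^D_{j,n}$ is unbiased for every derangement.*

*Proof.* A proof is included in Appendix A.1. □

## 3 Central Limit Theorems for Derangement and Shift Estimators

Set $V_j^k=h_j(X^k,X^{k+1})$ and
$$\sigma_j^2=\mathbb V[V_j^1]+2\operatorname{cov}(V_j^1,V_j^2).$$
Together with Proposition 1, the following statement is Theorem 10 of Borgonovo et al. [2024].

**Theorem 2.** *Let $m_n$ be the number of cycles of $\pi_n$. Suppose that, for some $\delta>0$, we have $\mathbb E[|V_j^1|^{2+\delta}]<\infty$ and $m_n^{1+\delta}n^{-\delta/2}\to0$. Then, in distribution,*
$$\sqrt n\,\big(\hat\tau^D_{j,n}-\tau_j\big)\longrightarrow\mathcal N(0,\sigma_j^2).\tag{2}$$

It is easier to prove a statement that holds for every derangement. Let $h$ be any real measurable kernel with $\mathbb E[h(X^1,X^2)^2]<\infty$, and abbreviate $h(X^k,X^l)$ to $h^{k,l}$. Define
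$$\sigma^2=\mathbb V[h^{1,2}]+2\operatorname{cov}(h^{1,2},h^{2,3}),\qquad \gamma=\operatorname{cov}(h^{1,2},h^{2,1})-2\operatorname{cov}(h^{1,2},h^{2,3}).$$
For a derangement $\pi$ of $[n]$, let $q(\pi)$ be the number of indices that lie in cycles of length two, and put
$$\xi_k=h^{k,\pi(k)}-\mathbb E[h^{1,2}],\qquad S_k=\xi_1+\dots+\xi_k,\qquad S_0=0.$$

**Theorem 3.** *For every derangement $\pi$ of $[n]$,*
$$\mathbb E[S_n^2]=n\sigma^2+\gamma\,q(\pi).\tag{3}$$
*Moreover, for every $t\in\mathbb R$, with the maximum taken over all derangements of $[n]$,*
$$\max_\pi\Big|\,\mathbb E\big[e^{itS_n/\sqrt n}\big]-e^{-t^2\mathbb E[S_n^2]/(2n)}\Big|\xrightarrow[n\to\infty]{}0.\tag{4}$$

For $h=h_j$ we have $\sigma^2=\sigma_j^2$, and we write $\gamma_j$ for $\gamma$.

**Corollary 4.** *Suppose only that $\mathbb E[(V_j^1)^2]<\infty$. Then (2) holds if and only if $\gamma_j\,q(\pi_n)/n\to0$. In particular, it holds whenever $m_n=o(n)$.*

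*Proof.* Theorem 3, Corollary 4 and Theorem 2 are proved, in this order, in Appendix A.2. □

The cyclic shift has $m_n=1$. Corollary 4 therefore also contains Theorem 8 of Borgonovo et al. [2024], where the moments in the variance formula should be read as centered.

We turn to the normalized total effect $T_j=\tau_j/\mathbb V[Y]$. Let $\hat T_{j,n}$ be the estimator (1) divided by the empirical variance of $g(X^1),\dots,g(X^n)$, and set
$$W_j^k=V_j^k-T_j\big(g(X^k)-\mathbb E[Y]\big)^2 .$$

**Corollary 5.** *Suppose that $\mathbb E[(V_j^1)^2]<\infty$, $\mathbb E[Y^4]<\infty$, $\mathbb V[Y]>0$ and $q(\pi_n)=o(n)$. Then, in distribution,*
$$\sqrt n\,\big(\hat T_{j,n}-T_j\big)\longrightarrow\mathcal N\left(0,\ \frac{\mathbb V[W_j^1]+2\operatorname{cov}(W_j^1,W_j^2)}{\mathbb V[Y]^2}\right).$$

*Proof.* The argument is given in Appendix A.3. □

**Remark 6.** In the version of Borgonovo et al. [2024] cited here, Corollary 9 gives the variance $\mathbb V[W_j^1]/\mathbb V[Y]^2$ for the shift estimator. Section 5 shows that the covariance term cannot be omitted.

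**Remark 7.** The derangement may be drawn at random, independently of the sample. Since (4) is uniform, conditioning on $\pi_n$ yields (2) whenever $\mathbb E[(V_j^1)^2]<\infty$ and $q(\pi_n)/n\to0$ in probability. A uniform random derangement qualifies. Indeed, a uniform permutation has on average one index in a cycle of length two, and it is a derangement with probability at least $1/3$. Hence $\mathbb E[q(\pi_n)]\le3$.

## 4 The Link with Earlier Proofs

The proof of Theorem 3 follows the change in the characteristic function when one summand is added. With $s=t/\sqrt n$, it shows that
$$\mathbb E[e^{isS_k}]=\exp\Big(-\frac{s^2}{2}\big(\mathbb E[S_k^2]-\mathbb E[S_{k-1}^2]\big)\Big)\,\mathbb E[e^{isS_{k-1}}]+o(1/n).$$
The one delicate remainder is a product of three factors, each of order $n^{-1/2}$ in $L^2$. Such a product would normally call for a higher moment or for truncation. Here two of the three factors are independent, so the Cauchy–Schwarz inequality suffices.

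The ingredients have a long history. Separating the first and second neighbours of a summand is standard in Stein's method [Stein, 1972, Chen and Shao, 2004]. Tracking the increments of the variance is the form of Lindeberg's method used by Rio [1995] and Neumann [2013]. The closest antecedents are Tikhomirov [1980] and Heinrich [1982], who expand characteristic functions of dependent sums in products of terms $e^{isU}-1$ and use the independence of alternate factors. Tikhomirov derives a differential equation for the characteristic function. Heinrich derives a recursive factorization for $m$-dependent sequences and controls its logarithm. We stop the expansion at three factors and need neither construction.

Table 1 lists what the known routes require once the proofs of the quoted theorems are counted.

*Table 1: Ingredients of the available routes to Theorem 2.*

| Route | Preparation | Treatment of the dependence |
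|---|---|---|
| Borgonovo et al. [2024] | Open the cycles, reorder, form growing blocks | Lindeberg condition for the blocks, then the theorem of Neumann [2013] |
| Hoeffding and Robbins [1948], Orey [1958] | Reorder into an $m$-dependent array | Large and small blocks, removal of the small ones, limit theorem for independent variables |
| Janson [2021] | Reorder into an $m$-dependent array | Truncation, martingale construction, concentration of the quadratic variation, martingale limit theorem |
| Chen and Shao [2004], Janisch [2026] | Dependency graph | Stein's equation and smoothing, with concentration or induction |
| Janisch and Lehéricy [2022] | Dependency graph | Truncation and bounds on cumulants of all orders |
| Appendix A.2 | Neighbours of one index | Identity (7), Cauchy–Schwarz, a telescoping sum |

Several of these works give more than we do, such as convergence rates or results for general arrays. The sufficiency of a second moment can also be deduced from Janson [2021] or Janisch [2026]. Our contribution is thus the short direct proof, rather than the extension itself.

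## 5 Analytical Variances for a Linear Model with Gaussian Features

Let the features be independent and standard normal, and let $g(x)=x_j$. Then $\iota_j=1$ and $\tau_j=T_j=1$. Writing $Z_k=X_j^k$, we have $V_j^1=\frac12(Z_1-Z_2)^2$, so that
$$\mathbb V[V_j^1]=2,\qquad \operatorname{cov}(V_j^1,V_j^2)=\tfrac14\mathbb V[Z_2^2]=\tfrac12 .$$
The kernel is symmetric, and hence $\sigma_j^2=3$ and $\gamma_j=1$. By Theorem 3, the limiting variance is $3$ for the cyclic shift and $4$ for derangements that swap the observations in pairs. Some condition on the derangements is therefore needed in (2).

For the normalized estimator, $W_j^1=\frac12(Z_2^2-Z_1^2)-Z_1Z_2$. This gives $\mathbb V[W_j^1]=2$ and $\operatorname{cov}(W_j^1,W_j^2)=-\frac12$. The limiting variance in Corollary 5 is $1$, whereas omitting the covariance would give $2$.

## 6 Final Remarks

We have derived the central limit theorem for the derange-and-reweight estimator from a one-step recursion for characteristic functions. The cycle structure plays no part in this recursion. It enters only the variance formula (3), and only through cycles of length two. In practice, any derangement without such cycles yields the same limit as the cyclic shift, provided that the reweighted kernel is square integrable.

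## A Proofs

### A.1 Proof of the result stated in Section 2

*Proof of Proposition 1.* Integrate $h_j$ against the density $f(a:w)f_j(b)$ of $(X_j^1,X_{-j}^1,X_j^2)$. The factor $f_j(b)$ cancels, since $f(b:w)=0$ almost everywhere on $\{f_j(b)=0\}$. By Tonelli's theorem,
$$\mathbb E[h_j(X^1,X^2)]=\int_{\{f_{-j}>0\}}\left[\frac12\iint\big(g(a:w)-g(b:w)\big)^2\,\frac{f(a:w)}{f_{-j}(w)}\,\frac{f(b:w)}{f_{-j}(w)}\,da\,db\right]f_{-j}(w)\,dw.$$
The bracket is half the mean squared difference of two independent draws from the law of $Y$ given $X_{-j}=w$. It therefore equals $\mathbb V[Y\mid X_{-j}=w]$, and the integral is $\tau_j$. As $\pi_n(k)\ne k$, every summand in (1) has this mean. □

### A.2 Proof of Theorems 2 and 3 and Corollary 4

We use two textbook facts [Billingsley, 1995, Section 26]. The first is Lévy's continuity theorem: random variables converge in distribution to a given law if and only if their characteristic functions converge pointwise to the characteristic function of that law. The second is that a centered, square-integrable random variable $U$ satisfies
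$$\mathbb E[e^{isU}-1]=-\tfrac12s^2\,\mathbb E[U^2]+o(s^2)\qquad(s\to0).\tag{5}$$

*Proof of Theorem 3.* The $\xi_k$ are centered and have a common variance $v$. The summand $\xi_k$ shares an observation only with the summands indexed by $N_k=\{\pi^{-1}(k),k,\pi(k)\}$, and families of summands that share no observation are independent. Hence
$$\mathbb E[\xi_kS_n]=\sum_{l\in N_k}\mathbb E[\xi_k\xi_l].$$
This equals $\sigma^2$ if $N_k$ has three elements. It equals $v+\operatorname{cov}(h^{1,2},h^{2,1})=\sigma^2+\gamma$ if $k$ lies in a cycle of length two. Summing over $k$ gives (3).

To prove (4), fix $t\neq0$, the case $t=0$ being trivial. Put
$$s=t/\sqrt n,\qquad \varphi_k=\mathbb E[e^{isS_k}],\qquad z(U)=e^{isU}-1,$$
so that $|z(U)|\le|sU|$. All $O$ and $o$ terms below are uniform in $k$ and $\pi$.

*Splitting the partial sum.* Fix $k$ and write $\xi=\xi_k$ and $S_{k-1}=A+B+C$. Here $A$ collects the terms with index in $N_k$, $B$ collects the remaining terms with index in $\{\pi^{-2}(k),\pi^2(k)\}$, and $C$ collects all others. Thus $A$ and $B$ have at most two terms each, and
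$$\xi\text{ is independent of }(B,C),\qquad(\xi,A)\text{ is independent of }C.\tag{6}$$
By (6), the variance increment is
$$\Delta_k:=\mathbb E[S_k^2]-\mathbb E[S_{k-1}^2]=\mathbb E[(\xi+A)^2]-\mathbb E[A^2],\qquad|\Delta_k|\le5v.$$
Each of $\xi$, $A$ and $\xi+A$ is a sum of at most three summands. Its law is determined by the coincidences among at most six sample indices, so it belongs to a finite list that does not depend on $n$, $k$ or $\pi$. Therefore (5) holds uniformly for these variables.

*One step.* Expanding $e^{isS_k}-e^{isS_{k-1}}=z(\xi)\,(1+z(A))\,(1+z(B))\,e^{isC}$ gives
$$e^{isS_k}-e^{isS_{k-1}}=\Big(\big[z(\xi+A)-z(A)\big]+z(\xi)z(B)+z(\xi)z(A)z(B)\Big)e^{isC}.\tag{7}$$
We take expectations of the three terms, using (5) and (6). Since $|\mathbb E[e^{isC}]-\varphi_{k-1}|\le|s|\,\mathbb E|A+B|=O(|s|)$, the first gives
$$\mathbb E\big[z(\xi+A)-z(A)\big]\,\mathbb E[e^{isC}]=-\tfrac12s^2\Delta_k\,\varphi_{k-1}+o(s^2).$$
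The second gives
$$\mathbb E[z(\xi)]\;\mathbb E\big[z(B)e^{isC}\big]=O(s^2)\,O(|s|).$$
By the Cauchy–Schwarz inequality and the independence of $\xi$ and $B$, the expectation of the third has modulus at most
$$|s|^3\,\mathbb E|A\xi B|\le|s|^3\,\|A\|_2\,\|\xi B\|_2=|s|^3\,\|A\|_2\,\|\xi\|_2\,\|B\|_2\le4v^{3/2}|s|^3.$$
Since $|\varphi_{k-1}|\le1$ and $|\Delta_k|\le5v$, we conclude that
$$\varphi_k=\big(1-\tfrac12s^2\Delta_k\big)\varphi_{k-1}+o(s^2)=e^{-s^2\Delta_k/2}\,\varphi_{k-1}+o(1/n).\tag{8}$$

*Telescoping.* Let $\psi_k=e^{s^2\mathbb E[S_k^2]/2}\varphi_k$. The exponential factor lies between $1$ and $e^{5vt^2/2}$, because $\mathbb E[S_k^2]\le5vn$. Multiplying (8) by this factor gives $\psi_k-\psi_{k-1}=o(1/n)$. As $\psi_0=1$, summing over $k$ yields $\psi_n=1+o(1)$, which proves (4). □

*Proof of Corollary 4.* Take $h=h_j$ and $\pi=\pi_n$. By Proposition 1, $S_n/\sqrt n=\sqrt n(\hat\tau_{j,n}^D-\tau_j)$. By Theorem 3, its characteristic function is
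$$\exp\Big(-\frac{t^2}{2}\Big(\sigma_j^2+\gamma_j\frac{q(\pi_n)}n\Big)\Big)+o(1).$$
This converges to $e^{-t^2\sigma_j^2/2}$ for all $t$ if and only if $\gamma_jq(\pi_n)/n\to0$, and Lévy's theorem gives the equivalence. The last assertion follows from $q(\pi_n)\le2m_n$. □

*Proof of Theorem 2.* The hypotheses imply $\mathbb E[(V_j^1)^2]<\infty$ and $m_n=o\big(n^{\delta/(2+2\delta)}\big)=o(n)$. Corollary 4 applies. □

### A.3 Proof of Corollary 5

Let $\mu=\mathbb E[Y]$. Let $\bar Y_n$ and $\hat v_n=\frac1n\sum_k(g(X^k)-\bar Y_n)^2$ be the empirical mean and variance of the outputs. The kernel $h(x,x')=h_j(x,x')-T_j(g(x)-\mu)^2$ is centered and square integrable. For this kernel and $\pi=\pi_n$,
$$\sqrt n\,\big(\hat\tau^D_{j,n}-T_j\hat v_n\big)=\frac{S_n}{\sqrt n}+T_j\sqrt n\,(\bar Y_n-\mu)^2.$$
By Theorem 3 and Lévy's theorem, the first term on the right converges in distribution to $\mathcal N\big(0,\mathbb V[W_j^1]+2\operatorname{cov}(W_j^1,W_j^2)\big)$. The second is nonnegative with mean $\tau_j/\sqrt n$, so it tends to zero in probability. Since $\hat v_n\to\mathbb V[Y]>0$ in probability, dividing by $\hat v_n$ and applying Slutsky's lemma gives the result. □
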